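# Easy and Hard Feasible Sets for Affine Stationary Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how the difficulty of finding a stationary point of an arbitrary affine function depends on the feasible set $\Omega\subset R^n$. Let $\Omega$ be compact and defined by $m$ irredundant, strictly feasible convex polynomial inequalities of fixed degree $d$. We attach to it a rank $\kappa$, determined by its normal cones and the first three derivatives of its constraints. A randomized algorithm finds an $\varepsilon$-stationary point in time $(\text{input size}+\log(1/\varepsilon))^{O(\kappa^d)}$. Conversely, a PPAD-hard problem on a cube of dimension proportional to $\kappa$ embeds in the problem on $\Omega$ by affine maps with real coefficients. The rank, the largest dimension of such an embedding and the logarithm of the largest stable number of stationary points are polynomially related, up to a factor $\log(mn)$. The embedding is computable in polynomial time for polytopes and, with randomization, for sets given by one inequality. In particular, the exact problem is PPAD-hard on every polynomial-time constructible family of pointed polyhedral cones of polynomially growing dimension, even for strictly copositive matrices.

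## 1. Introduction

The affine stationary point problem, or affine variational inequality, is:

(1.1) given a closed convex set $\Omega\subset R^n$, a function $f(x)=Qx+c$ and $\varepsilon\ge0$, find a point $x\in\Omega$ such that
$$(z-x)^tf(x)\ge-\varepsilon\quad\text{for all } z\in\Omega .$$

Such a point is called $\varepsilon$-stationary, and stationary if $\varepsilon=0$. On the nonnegative orthant the exact problem is the linear complementarity problem, treated by Lemke [13]. Habetler and Price [11] replaced the orthant by a convex cone. Path following algorithms that work directly with the faces of $\Omega$ were given by Yamamoto [17] for polytopes, by Dai and Yamamoto [8] for polyhedral cones and by Dai and Talman [7] for unbounded polyhedra. These algorithms are finite and do not need $f$ to be monotone. They leave open how much can be gained from the structure of $\Omega$: on which sets is (1.1) easy for every $f$?

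The answer is known for some particular shapes. On cubes and on products of two simplices the problem is hard for Papadimitriou's class PPAD [14], by results on games [6,15]. The closest earlier work is that of Anagnostides, Panageas and Yan [1]. They showed that the problem is PPAD-complete on the $\ell_r$-balls for each fixed $r\neq2$, and solvable in polynomial time on the Euclidean ball.

The purpose of this paper is to treat all compact sets defined by irredundant, strictly feasible convex polynomial inequalities of a fixed degree $d$. The rank $\kappa$ of such a set is the larger of two numbers. One is the largest dimension of a normal cone. The other measures, up to a polynomial, how many quadratic functions are needed to write an equation for one piece of the boundary. We prove the following.

* With probability at least $1/2$, problem (1.1) with $\varepsilon>0$ is solved in time $(\text{input size}+\log(1/\varepsilon))^{O(\kappa^d)}$ (Theorem 7.2).
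* The hard problem on a cube of dimension proportional to $\kappa$ embeds in (1.1) by real affine maps. No cube of dimension above $O(\kappa^d\log(mn))$ does so (Theorem 8.2). These statements use no complexity assumption.
* For polytopes and pointed polyhedral cones the embedding is a polynomial-time reduction. Thus a pointed polyhedral cone of large dimension is hard whatever its facial structure (Theorem 8.3).
* Suppose that the cube problem needs circuits of size $2^{N^\alpha}$ in dimension $N$, for some $\alpha>0$. Then a class of sets, each given by one inequality, admits a randomized quasi-polynomial algorithm if and only if its rank is polylogarithmic. The same holds for any number of inequalities if the rank has a short rational witness (Theorem 8.5).

Several ingredients have precedents. The rescaling along a flag of faces in Section 4 is in the spirit of Benzécri [4]. Free maps, on which our rank is based, come from the theory of isometric embeddings (see Gromov [10]). The principle that a polynomial is either structured or universal appears, for a different notion of rank, in Kazhdan and Ziegler [12]. The elimination of $x$ in favor of a few multipliers follows Grigoriev and Pasechnik [9]; related algorithms for few quadratic constraints are in [2,5]. The main new steps are Theorem 5.5, which obtains hardness from the third derivative at one boundary point, and Theorem 6.1, which describes a boundary having no such point.

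Section 2 gives the definitions and the known results that we use. Section 3 reduces the problem on a plane section of $\Omega$ to the problem on $\Omega$. Sections 4 and 5 construct hard sections at a corner and at a smooth point. Section 6 treats the remaining boundaries, and Section 7 gives the algorithm. The two sides are combined in Section 8.

## 2. Rank, Simulation and Basic Theorems

Fix $d\ge2$ and let $n\ge2$. A *body* is a compact set

$$\Omega=\{x\in R^n\mid p_i(x)\le0,\ i=1,\dots,m\},\tag{2.1}$$

where the $p_i$ are convex polynomials of degree at most $d$, all of them are negative at some point $x^o$, and no inequality is redundant. The normal cone $\mathcal N_\Omega(x)$ is generated by the gradients of the constraints active at $x$. The gradient of $p_i$ vanishes at no zero of $p_i$.

In statements about computation the $p_i$ and $x^o$ are rational and are given together with an integer $R_0$ bounding the norm on $\Omega$. We write $L$ for the bit length of these data. Constants may depend on $d$.

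**Definition 2.1.** A function $p$ is *$k$-free* at $x$ if there are $u_1,\dots,u_k\in R^n$ for which the $(k+1)(k+2)/2$ vectors

$$\nabla p(x),\qquad \partial_{u_a}\nabla p(x),\qquad \partial_{u_a}\partial_{u_b}\nabla p(x)\qquad(1\le a\le b\le k)\tag{2.2}$$

are linearly independent. Let $\varphi(p)$ be the largest $k$ such that $p$ is $k$-free at one of its zeros. The *rank* of the body (2.1) is
$$\kappa=\max\Big\{\max_{x\in\Omega}\dim\mathcal N_\Omega(x),\ \varphi(p_1),\dots,\varphi(p_m)\Big\}.$$

Independence of (2.2) depends only on the span of the $u_a$, and passes to its subspaces. A polytope has rank $n$. An intersection of $m$ ellipsoids has rank at most $m$, since $\varphi=0$ for quadratic functions.

We next describe the hard problem. A pair $(M,q)$ of an $N\times N$ matrix and a vector is *normalized* if $\sum_j|M_{ij}|+|q_i|\le1$ for all $i$. A point $\xi\in R^N$ is a *$\gamma$-solution* if, for all $i$ and $\sigma=\pm1$,

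$$|\xi_i|\le1+\gamma,\qquad\text{and}\qquad \sigma(M\xi+q)_i<-\gamma\ \text{ implies }\ \sigma\xi_i\ge1-\gamma .$$

Any point within $\gamma/2$ of a $(\gamma/2)$-solution is a $\gamma$-solution.

**Theorem 2.2** (Rubinstein [15]). For some rational constant $0<\gamma\le1/10$, finding a $\gamma$-solution of a normalized pair is PPAD-hard.

The result is stated in [15] for approximate equilibria, with constant error, of polymatrix games of degree three with two actions per player. To translate it, let player $i$ take the first action with probability $(1+\xi_i)/2$, and let $-(M\xi+q)_i$ be a fixed positive multiple of the advantage of that action. In a $\gamma$-solution, round the coordinates with $|\xi_i|\ge1-\gamma$ to $\pm1$. The result is an equilibrium with error $O(\gamma)$. We fix this $\gamma$ from now on.

**Definition 2.3.** A compact convex set $\Omega$ *simulates the $N$-cube* if there are $\varepsilon>0$, an affine map $\pi:R^n\to R^N$, and affine functions $f_{M,q}$ whose coefficients depend affinely on $(M,q)$, with the following property. For every normalized $(M,q)$, the map $\pi$ takes every $\varepsilon$-stationary point of $f_{M,q}$ on $\Omega$ to a $\gamma$-solution of $(M,q)$.

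Our constructions work for any fixed value of $\gamma$. By carrying them out for $\gamma/2$ and halving $\varepsilon$, we may round all coefficients to rationals.

We use two facts of real algebraic geometry. In both, $J,D\ge2$.

**Theorem 2.4** (see [3]). A subset of $R^s$ defined by a conjunction of sign conditions on $J$ polynomials of degree at most $D$ has $(JD)^{O(s)}$ connected components. If the coefficients are rationals of $b$ bits, then in time $b^{O(1)}(JD)^{O(s)}$ one can find an algebraic point of the set or show that it is empty.

**Lemma 2.5.** Let $\Sigma\subset R^s$ have empty interior. Suppose it is the projection of a subset of $R^{s'}$ defined by a Boolean combination of $J$ polynomial inequalities of degree at most $D$. Then a random point of any product grid with $2^b$ values per coordinate misses $\Sigma$ with probability at least $9/10$, where $b$ is polynomial in $s'$ and $\log(JD)$.

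Proof: Quantifier elimination [3] describes $\Sigma$ by the signs of nonzero polynomials whose number and degrees are at most $(JD)^{\mathrm{poly}(s')}$. Their product vanishes on $\Sigma$, because $\Sigma$ has no interior point. Apply the Schwartz–Zippel lemma [16]. □

## 3. Stationary Points on a Section

In Sections 3 to 5 a number $B\ge n$ bounds the data. In these sections $O(t)$ denotes a quantity of norm at most $B^Ct$, where $C$ depends only on $\gamma$.

**Lemma 3.1.** Let $\Omega\subset R^n$ be compact and convex, let $\Psi:R^h\to R^n$ be affine, and put $S=\Psi^{-1}(\Omega)$. Suppose that the norm is at most $B$ on $\Omega$ and on $S$, and that $\Omega$ contains the ball of radius $1/B$ about a point $\Psi(\xi^o)$. Let $0<\delta<1$.

Then there are $\varepsilon>0$, an affine map $\pi$ and an affine assignment $g\mapsto f_g$ with the following property. If $g:R^h\to R^h$ is affine with coefficients at most $B$ in absolute value, and $x$ is $\varepsilon$-stationary for $f_g$ on $\Omega$, then some $\xi\in S$ satisfies

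$$\|\xi-\pi(x)\|\le\delta,\qquad \operatorname{dist}(-g(\xi),\mathcal N_S(\xi))\le\delta .\tag{3.1}$$

The number $1/\varepsilon$ and the coefficients of $\pi$ and $f_g$ are bounded by a fixed power of $B/\delta$.

Proof: Let $P$ be the linear part of $\Psi$. If $\|Pv\|\le1/B$, then $\xi^o+v\in S$ and so $\|v\|\le2B$. Hence $P$ is injective and $P^+=(P^tP)^{-1}P^t$ has norm at most $2B^2$. For $K\ge1$ define
$$\pi(x)=\xi^o+P^+(x-\Psi(\xi^o)),\qquad r(x)=x-\Psi(\pi(x)),$$
$$f_g(x)=(P^+)^tg(\pi(x))+Kr(x),\qquad\varepsilon=K^{-1/2}.$$

Let $x$ be $\varepsilon$-stationary, and put $\eta=\pi(x)$ and $r=r(x)$. Since $r$ is orthogonal to the range of $P$, the test point $\Psi(\zeta)$ in (1.1) gives

$$(\zeta-\eta)^tg(\eta)\ge K\|r\|^2-\varepsilon\quad\text{for all }\zeta\in S.\tag{3.2}$$

Thus $r=O(\varepsilon)$. Put $t=B\|r\|$ and $\eta'=(\eta+t\xi^o)/(1+t)$. If $r\ne0$, then $\Psi(\eta')$ is a convex combination of $x$ and $\Psi(\xi^o)-r/t$. So in all cases $\eta'\in S$ and $\eta'-\eta=O(\varepsilon)$.

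Let $\xi$ be the point of $S$ nearest to $\eta-g(\eta)$. Then $\eta-g(\eta)-\xi\in\mathcal N_S(\xi)$. Taking the inner product with $\eta'-\xi$ and using (3.2), we get
$$\|\eta-\xi\|^2\le(\eta-\xi)^tg(\eta)+O(\varepsilon)\le O(\varepsilon).$$
Both quantities in (3.1) are therefore $O(\sqrt\varepsilon)$. Take for $K$ a sufficiently large power of $B/\delta$. □

## 4. The Section at a Corner

Let $\bar x$ be a point of a body $\Omega$. Let $I$ be its set of active indices, and put $a_i=\nabla p_i(\bar x)$.

**Lemma 4.1.** If $\dim\mathcal N_\Omega(\bar x)\ge k$, there are vectors $v_1,\dots,v_k$ and indices $i(1),\dots,i(k)\in I$ such that, for all $i\in I$ and all $j$,

$$a_i^tv_j\le0,\qquad a_i^tv_k<0,\qquad a_{i(j)}^tv_j<0,\qquad a_{i(j)}^tv_l=0\quad(l<j).\tag{4.1}$$

For rational data they can be computed in polynomial time.

Proof: The cone $\{v\mid a_i^tv\le0,\ i\in I\}$ has $x^o-\bar x$ in its interior, and its lineality space $F_0$ has codimension at least $k$. A maximal chain of faces $F_0\subset F_1\subset\cdots$ therefore has at least $k$ steps. Choose $v_j\in F_j\setminus F_{j-1}$ for $j<k$, and put $v_k=x^o-\bar x$. Since $v_j\notin F_{j-1}$, some constraint $i(j)$ is binding on $F_{j-1}$ but not at $v_j$. The faces and points can be found by linear programming. □

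**Theorem 4.2.** If $\dim\mathcal N_\Omega(\bar x)\ge2N$, then $\Omega$ simulates the $N$-cube. If $\bar x$ is rational, a simulation can be computed in time polynomial in $L$ and the bit length of $\bar x$.

Proof: Apply Lemma 4.1 with $k=2N$. Let $B$ bound $n$, the norm on $\Omega$, the $\|v_j\|$, and the first two derivatives of all $p_i$ within distance one of $\bar x$. Choose it also so that the strictly negative numbers in (4.1), and the $p_i(\bar x)$ with $i\notin I$, are at most $-1/B$. For $\xi\in R^N$ put
$$t_{2l-1}=1+\xi_l,\qquad t_{2l}=1-\xi_l,\qquad V(\xi)=\sum_{j=1}^{2N}\theta^jt_jv_j,\qquad\Psi(\xi)=\bar x+\rho V(\xi).$$
Let $\beta=\gamma^2/(28N)$. We claim that, for suitable small $\theta,\rho>0$, the set $S=\Psi^{-1}(\Omega)$ satisfies

$$(1-\beta)[-1,1]^N\subset S\subset(1+\beta)[-1,1]^N.\tag{4.2}$$

If $\xi\in S$, convexity gives $a_{i(j)}^tV(\xi)\le0$. By (4.1) this means $t_j\ge-O(\theta)(1+\|\xi\|_\infty)$. Since $\min_jt_j=1-\|\xi\|_\infty$, the second inclusion holds when $1/\theta$ is a sufficiently large power of $B$.

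If $\|\xi\|_\infty\le1-\beta$, then every $t_j\ge\beta$, and
$$p_i(\Psi(\xi))\le-\rho\beta\theta^{2N}/B+O(\rho^2)\quad\text{for } i\in I.$$
Take $\rho=B^{-CN}$ with a large constant $C$. Then all constraints, active or not, are at most $-B^{-C'N}$ at $\Psi(\xi)$, for a constant $C'$. This proves the first inclusion, and gives a ball of radius $B^{-C'N-1}$ about $\Psi(0)$ in $\Omega$.

Apply Lemma 3.1 with this radius, $g(\xi)=M\xi+q$ and $\delta=\beta$. The point $\xi$ of (3.1) satisfies $(\zeta-\xi)^tg(\xi)\ge-3\beta N$ for $\zeta\in S$. Take $\zeta_i=-(1-\beta)\operatorname{sign}g_i(\xi)$. Since $|g_i(\xi)|\le2$, we obtain
$$\sum_i\big(\xi_ig_i(\xi)+(1+\beta)|g_i(\xi)|\big)\le7\beta N .$$
Every term is nonnegative by (4.2). If $\sigma g_i(\xi)<-\gamma/2$, it follows that $\sigma\xi_i\ge1-14\beta N/\gamma=1-\gamma/2$. Hence $\xi$ is a $(\gamma/2)$-solution and $\pi(x)$ is a $\gamma$-solution.

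For rational $\bar x$ all these data are rational and $\log B$ is polynomial. □

## 5. The Section at a Free Point

A small section near a smooth, positively curved point is almost an ellipsoid, on which the problem is easy. We shall choose $f$ so that it cancels the curvature and leaves the third derivative in control. First we replace the cube by polynomial equations. The symbol $\circ$ denotes the coordinatewise product, and $a^{\circ3}=a\circ a\circ a$.

**Lemma 5.1.** There is an integer $\ell$, depending only on $\gamma$, with the following property. Let $(M,q)$ be normalized. If $a^1,\dots,a^\ell\in R^N$ satisfy

$$(a^1)^{\circ3}+Ma^\ell+q=0,\qquad(a^{j+1})^{\circ3}-a^j=0\quad(1\le j<\ell)\tag{5.1}$$

with error at most $\gamma^2/32$ in each coordinate, then $a^\ell$ is a $(\gamma/2)$-solution.

Proof: Put $\beta=\gamma/2$. The largest absolute value $t$ of a coordinate satisfies $t^3\le\max\{t,1\}+\beta^2/8$, so $t\le1+\beta$.

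Suppose $\sigma(Ma^\ell+q)_i<-\beta$, and put $t_0=\beta$ and $t_j=\sigma a_i^j$. Then $t_{j+1}^3\ge t_j-\beta^2/8$. By induction $t_j\ge\beta$ and $t_{j+1}^3\ge(1-\beta/8)t_j$. Hence
$$t_\ell\ge\beta^{3^{-\ell}}(1-\beta/8)^{1/2},$$
which is at least $1-\beta$ for large $\ell$. □

Write (5.1) as $a^{\circ3}+Ga+\hat q=0$ with $a\in R^{\ell N}$. Put $h=2\ell N$, and for $\eta=(a,b)\in R^h$ define
$$D(\eta)=(a\circ b,\,-a\circ a),\qquad E(\eta)=(Ga+\hat q,\ b).$$
The quadratic map $D$ does not depend on $(M,q)$, and $\eta^tD(\eta)=0$.

**Lemma 5.2.** Let $h\le B$, $\tau\ge0$ and $0<\theta\le1$. Suppose

$$\tau\eta+D(\eta)+E(\eta)=O(\tau+\theta),\qquad\tau=O\big(\theta(1+\|\eta\|^2)\big).\tag{5.2}$$

Then $a^{\circ3}+Ga+\hat q=O(\theta)$.

Proof: The inner product of the first relation with $\eta$ gives
$$\tau\|\eta\|^2+\|b\|^2\le K(\|a\|^2+\|\eta\|+\tau\|\eta\|),\qquad1\le K=O(1).$$
Suppose $\|\eta\|\ge2K$. Then the last term can be absorbed on the left, and we find $\tau=O(1)$ and $b=O(\|a\|+1)$. The second block of (5.2) now gives $a\circ a=O(\|a\|+1)$. Since $\|a\circ a\|\ge\|a\|^2/\sqrt h$, we have $a=O(1)$.

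Thus $\eta=O(1)$ in every case, and so $\tau=O(\theta)$. The second block gives $b=a\circ a+O(\theta)$. Substitute this in the first. □

The next condition does not require $p$ to be a polynomial.

**Condition 5.3.** The set $\Omega$ is compact and convex, with norm at most $B$. Within distance $1/B$ of $\bar x$ it coincides with $\{p\le0\}$, where $p(\bar x)=0$ and $p$ is a convex $C^4$-function whose first four derivatives are bounded there by $B$. For some $k$ vectors of norm at most $B$, the vectors (2.2) at $\bar x$ are independent, and their matrix has least singular value at least $1/B$.

Let $A$ and $T$ be the second and third derivatives of $p$ at $\bar x$, regarded as symmetric multilinear forms.

**Lemma 5.4.** Under Condition 5.3 with $k\ge2h+2$, there are vectors $u_0,\dots,u_h,w_1,\dots,w_h,v$ of norm $O(1)$ such that:

(a) the $u_a$ and $w_j$ are orthogonal to $\nabla p(\bar x)$, and $v^t\nabla p(\bar x)=1$;

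(b) the $u_a$ are $A$-orthonormal, and $A(u_a,w_j)=A(v,u_a)=A(v,w_j)=0$;

(c) the matrix $H=(A(w_i,w_j))$ satisfies $z^tHz\ge\|z\|^2$;

(d) $\frac12T(Uy,Uy,u_j+w_j)=D_j(y)$ for $y\in R^h$ and $1\le j\le h$, where $Uy=\sum_{a=1}^hy_au_a$.

Proof: The span of the $k$ given vectors meets $\nabla p(\bar x)^\perp$ in dimension at least $2h+1$. The Hessian is positive semidefinite and, by (2.2), injective on this space. Hence we can choose $A$-orthonormal vectors $u_0,\dots,u_{2h}$ in it.

The vectors (2.2) formed from them are independent, so their inner products with $w_j$ can be prescribed freely. We require that $w_j^t\nabla p(\bar x)=0$, that $A(u_a,w_j)$ be $1$ for $a=h+j$ and $0$ otherwise, and that $T(u_a,u_b,w_j)$ for $1\le a,b\le h$ take the values demanded by (d).

For $w=\sum z_jw_j$ and $u=\sum z_ju_{h+j}$ we have $A(u,w)=A(u,u)=\|z\|^2$. The Cauchy–Schwarz inequality gives (c). To obtain $v$, subtract from $\nabla p(\bar x)/\|\nabla p(\bar x)\|^2$ its $A$-orthogonal projection on the span of $u_0,\dots,u_h,w_1,\dots,w_h$.

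Finally, $A(u,u)\ge\|\nabla^2p(\bar x)u\|^2/B$ for all $u$. Together with the bound on the singular value, this shows that all the changes of basis above have condition number $O(1)$. Taking the $w_j$ of least norm gives the norm bounds. □

**Theorem 5.5.** Under Condition 5.3 with $k\ge4\ell N+2$, the set $\Omega$ simulates the $N$-cube. The number $1/\varepsilon$ and all coefficients of the simulation are bounded by a fixed power of $B$.

Proof: Let $1/\theta$ be a sufficiently large power of $B$. The $O$-estimates below are uniform in $\theta$. For $\xi=(s,y,z)\in R\times R^h\times R^h$ put
$$P\xi=su_0+Uy+\sum_jz_jw_j,\qquad\Psi(\xi)=\bar x+\theta P\xi-\theta^2sv,$$
$$\chi(\xi)=\theta^{-2}p(\Psi(\xi)),\qquad\Gamma(\xi)=\tfrac16T(P\xi,P\xi,P\xi).$$
For $\|\xi\|\le3$, Taylor's theorem and Lemma 5.4 give

$$\nabla\chi(\xi)=(s-1,\ y,\ Hz)+\theta\nabla\Gamma(\xi)+O\big(\theta^2(|s|+\|\xi\|^2)\big),\tag{5.3}$$

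$$\chi(\xi)=-s+\tfrac12(s^2+\|y\|^2+z^tHz)+O(\theta\|\xi\|^2).\tag{5.4}$$

Thus $\chi>0$ on the sphere $\|\xi\|=3$. The convex set $S=\Psi^{-1}(\Omega)$ contains $0$, so it lies inside this sphere and is defined there by $\chi\le0$. Since $\chi(1,0,0)\le-1/3$, the set $\Omega$ contains the ball of radius $\theta^2/(3B)$ about $\Psi(1,0,0)$. We may therefore apply Lemma 3.1, with a power of $B$ in place of $B$, to
$$g(\xi)=\big(1,\ -y-Hz+\theta^5E(y/\theta^2),\ 0\big),\qquad\delta=\theta^6 .$$

Let $\xi$ satisfy (3.1). As the first component of $g$ is $1$, we must have $\chi(\xi)=0$ and

$$\nabla\chi(\xi)=\mu(\omega-g(\xi))\quad\text{for some }\mu>0,\ \|\omega\|\le\delta.\tag{5.5}$$

By (5.4), $\|\xi\|^2\le3s$, and hence $\nabla\Gamma(\xi)=O(s)$. The first component of (5.5) reads $\mu(1-\omega_1)=1-s+O(\theta s)$. Therefore

$$s\le1.1,\qquad\mu\le2,\qquad1-\mu=s+O(\theta s+\delta).\tag{5.6}$$

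The last block of (5.5) gives

$$Hz=-\theta\nabla_z\Gamma(\xi)+O(\theta^2s+\delta),\tag{5.7}$$

so $z=O(\theta s+\delta)$ by (c). Now (5.4) becomes $s(1-s/2)=\|y\|^2/2+O(\theta s+\delta)$. Thus

$$\|y\|^2/3\le s\le2\|y\|^2+O(\delta).\tag{5.8}$$

The middle block of (5.5) is
$$(1-\mu)y+\theta\nabla_y\Gamma(\xi)-\mu Hz+\mu\theta^5E(y/\theta^2)=O(\theta^2s+\delta).$$
By (d), the sum $\nabla_y\Gamma+\nabla_z\Gamma$ equals $D(y)$ at $(0,y,0)$. At $\xi$ it therefore equals $D(y)+O(s^{3/2}+\delta)$. Substituting this, (5.6) and (5.7), we obtain

$$sy+\theta D(y)+\theta^5E(y/\theta^2)=O(\theta s^{3/2}+\theta^2s+\delta).\tag{5.9}$$

From (5.8) and (5.9),
$$\|y\|^3=O(\theta\|y\|^2+\theta^3\|y\|+\theta^5).$$
Hence $y=O(\theta)$ and $s=O(\theta^2)$, and the right side of (5.9) is $O(\theta^2s+\delta)$.

Put $\eta=y/\theta^2$ and $\tau=s/\theta^3$. Dividing (5.9) by $\theta^5$ gives the first relation of (5.2), and (5.8) gives the second. By Lemmas 5.2 and 5.1, the block $a^\ell$ of $\eta$ is a $(\gamma/2)$-solution. The corresponding block of $\pi(x)/\theta^2$ differs from it by at most $\theta^4$, and so is a $\gamma$-solution. Since $g$ depends affinely on $(M,q)$, the proof is complete. □

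For example, take the $\ell_r$-ball with fixed $1<r<\infty$, $r\ne2$, at the point whose coordinates all equal $n^{-1/r}$. The vectors (2.2) are nonzero multiples of $(1,\dots,1)$, $u_a$ and $u_a\circ u_b$. Let the rows of the matrix $(u_1,\dots,u_k)$ be $0$, the unit vectors, their negatives and the sums of two distinct unit vectors, padded with zero rows. This is possible when $(k+1)(k+2)/2\le n$. The values at these points determine a quadratic polynomial, and Condition 5.3 holds with $B$ polynomial in $n$. So the hardness of these balls, proved in [1], follows from their shape at a single point.

**Corollary 5.6.** Let $\Omega$ be a body with $\varphi(p_i)\ge4\ell N+2$ for some $i$. Then $\Omega$ simulates the $N$-cube. Given a rational point $x'$ that violates only the $i$th inequality, a simulation can be computed in expected time polynomial in $L$ and the bit length of $x'$.

Proof: Put $k=4\ell N+2$. The set $X=\{p_i=0\}$ is an analytic hypersurface bounding a convex set. It is connected unless that set is a slab. In the latter case the convex function $p_i$ would depend on a single linear form, and $\varphi(p_i)$ would be $0$. So $X$ is connected, and the Gram determinant $\Delta(x,u)$ of (2.2) vanishes on no open subset of $X\times R^{nk}$.

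A point $x'$ exists by irredundancy. Moving it slightly toward $x^o$, we find a box of points $x''$ at which $p_i$ is positive and all other constraints are negative. The segment from $x^o$ to $x''$ meets $X$ at one point $\bar x$, where the other constraints are negative. The map $x''\mapsto\bar x$ is open, so the pairs $(x'',u)$ with $\Delta(\bar x,u)=0$ form a set with empty interior. Any other pair gives Condition 5.3 for some $B$, and Theorem 5.5 applies.

For rational data the box can be taken with polynomial bit length. By Lemma 2.5, a random pair of polynomial bit length succeeds with probability at least $9/10$. The coordinates of $\bar x$ lie in one number field of degree at most $d$. Hence $\Delta(\bar x,u)$ can be tested exactly, and if nonzero it is at least $2^{-\mathrm{poly}}$. Thus $\log B$ is polynomial. The rest of the construction uses linear algebra and square roots with condition numbers bounded by a power of $B$. It can be carried out to the required precision in polynomial time. □

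## 6. Normals of a Boundary without Free Points

For $e=(e_0,\dots,e_{2k})\in(R^n)^{2k+1}$ and $t\in R^{2k}$, put $e(t)=e_0+\sum_at_ae_a$. Given a polynomial $p$ of degree at most $d$, expand
$$\nabla p(e(t))\qquad\text{and}\qquad\nabla^2p(e(t))(x-e_0)$$
in powers of $t$, and let $\mathcal F(p,e)$ be the list of all coefficients. It consists of $O(k^{d-1})$ affine functions of $x$ with values in $R^n$. Their number does not depend on $n$.

**Theorem 6.1.** Suppose that $p$ is $k$-free at none of its zeros. Let $p(x^*)=0$ and $\nabla p(x^*)\ne0$. Then

$$\nabla p(x^*)\in\operatorname{span}\{F(x^*)\mid F\in\mathcal F(p,e)\}\tag{6.1}$$

for all $e$ outside the zero set of a nonzero polynomial of degree at most $nd$.

Proof: Let $G(e)$ be the matrix with columns $F(x^*)$, and let $G'(e)$ be this matrix with the column $\nabla p(x^*)$ added. Their entries are polynomials in $e$ of degree less than $d$. It suffices to find one $e$ at which $G'$ has its maximal rank and (6.1) holds. Indeed, $G$ and $G'$ then have the same maximal rank, and (6.1) holds wherever a fixed nonzero minor of $G$ of that order does not vanish.

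If $n\le2k$, then for generic $e$ the point $x^*$ is one of the $e(t)$, and we are done. Let $n>2k$ and put $X=\{p=0\}$. Choose a generic tuple, so that $G'$ has maximal rank and the affine hull $\Lambda$ of $x^*$ and the points $e(t)$ has dimension $2k+1$ and is transversal to $X$ at $x^*$. The tuples whose points $e(t)$ all lie in $\Lambda$ form an affine space $\mathcal E$, on a dense subset of which $G'$ has maximal rank. So it is enough to prove (6.1) on a nonempty open subset of $\mathcal E$.

Let $\psi$ be an analytic chart of $X\cap\Lambda$, defined on a ball of $R^{2k}$, with $\psi(0)=x^*$. Take the ball so small that $\Phi=\nabla p\circ\psi$ has no zero. We claim that at every point the $J=(2k+1)(2k+2)/2$ partial derivatives of $\Phi$ of order at most two are linearly dependent.

To see this, put $u_a=\partial_a\psi$, and let $v$ complete these vectors to a basis of the directions of $\Lambda$. The vectors (2.2) satisfy one linear relation for $u_1,\dots,u_k$ and another for $u_{k+1},\dots,u_{2k}$. The two relations are independent, since their only common term is $\nabla p\neq0$. Hence the vectors (2.2) for $u_1,\dots,u_{2k}$ span a space of dimension at most $J-2$. By the chain rule, the derivatives of $\Phi$ lie in the span of this space and $\partial_v\nabla p$. This proves the claim.

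On a small open set where the rank of these derivatives is constant, we can choose a nowhere trivial relation with analytic coefficients. It is a scalar linear differential equation $\mathcal L\Phi=0$. Its order is not zero, because $\Phi\ne0$. After shrinking the open set, its order is constantly one or constantly two.

Choose a point $s^o$ of this set and a covector at which the principal symbol of $\mathcal L$ at $s^o$ is nonzero. Some affine function $l$ on $\Lambda$ vanishes at $\psi(s^o)$ and has this covector as the differential of $l\circ\psi$. For every affine $l'$ near $l$, the hypersurface $\{l'\circ\psi=0\}$ then has a smooth noncharacteristic point near $s^o$. The tuples $e\in\mathcal E$ that parametrize such a hyperplane $\{l'=0\}$, with $l'(x^*)\ne0$, form a nonempty open set.

Take such an $e$, and let $w$ be orthogonal to the columns of $G(e)$. The function $w^t\nabla p$ vanishes on the hyperplane, and so does its derivative in the transversal direction $x^*-e_0$. Hence $w^t\Phi$ is an analytic solution of $\mathcal L(w^t\Phi)=0$ with zero Cauchy data on a noncharacteristic hypersurface. By the uniqueness part of the Cauchy–Kovalevskaya theorem it vanishes on an open set, and so on the whole ball. In particular $w^t\nabla p(x^*)=0$, which proves (6.1). □

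The following corollary explains what $\varphi$ measures.

**Corollary 6.2.** Let $p$ be a constraint of a body.

(a) If $p$ is a polynomial in $r$ polynomials of degree at most two, then $\varphi(p)\le2r-2$.

(b) If $\varphi(p)<k$, there are $r=O(k^{d-1})$ polynomials $q_j$ of degree at most two, and a polynomial $P$, such that $P(q_1,\dots,q_r)$ vanishes on $X=\{p=0\}$ but not identically.

Proof: (a) Call the polynomials $q_j$. The vectors (2.2) lie in the span of the $\nabla q_j(x)$ and the $\nabla^2q_j\,u_a$. Independence thus requires $(k+1)(k+2)/2\le r(k+1)$.

(b) By Fubini's theorem, one tuple $e$ satisfies (6.1) at almost every point of $X$. The members of $\mathcal F(p,e)$ have symmetric linear parts, so they are the gradients of polynomials $q_j$ of degree at most two. Put $q=(q_1,\dots,q_r)$. Where (6.1) holds, the kernel of $dq$ is tangent to $X$, so restriction to $X$ lowers the rank of $dq$. Hence $\dim q(X)<\dim q(R^n)$, and some polynomial vanishes on the first set but not on the second. □

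## 7. The Algorithm

Fix $k$ and $e$. For a set $I$ of fewer than $k$ indices, let $F_1,\dots,F_r$ be the members of the lists $\mathcal F(p_i,e)$, $i\in I$. Then $r=O(k^d)$. For $\mu\in R^r$ write
$$Qx+\sum_j\mu_jF_j(x)=A(\mu)x+b(\mu),$$
and consider the linear system $A(\mu)x+b(\mu)+c=0$.

Choose $s\le r$ equations to discard, and $s$ coordinates of $x$ to treat as parameters $\zeta$. Where the determinant $\Delta(\mu)$ of the remaining square system is nonzero, Cramer's rule gives a rational function $x=x(\mu,\zeta)$ of degree $O(n)$. We substitute it in

$$\begin{aligned}&\Delta(\mu)\ne0,\qquad p_j(x)\le0\quad(1\le j\le m),\\&p_i(x)=0,\quad\lambda_i\ge0\quad(i\in I),\qquad Qx+c+\sum_{i\in I}\lambda_i\nabla p_i(x)=0.\end{aligned}\tag{7.1}$$

After denominators are cleared, (7.1) has $O(k^d)$ unknowns $(\mu,\zeta,\lambda)$ and $O(m+n)$ conditions of degree $O(n)$. All the choices together give $(mn)^{O(k^d)}$ systems. Any solution of any of them yields a stationary point.

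Let $\Sigma_I(e)$ be the set of vectors $-A(\mu)x-b(\mu)$ in which $x$ has fewer than $n-r$ nonzero coordinates. It is empty or a finite union of polynomial images of $R^{n-1}$, and so has measure zero.

**Lemma 7.1.** Let $k>\kappa$ and let $x^*$ be a stationary point. Suppose that (6.1) holds for every constraint active at $x^*$, and that $c$ lies in no $\Sigma_I(e)$. Then $x^*=x(\mu,\zeta)$ for a solution of one of the systems (7.1).

Proof: The normal cone at $x^*$ has dimension less than $k$. By Carathéodory's theorem, $-Qx^*-c$ is a nonnegative combination of active gradients indexed by a set $I$ with $|I|<k$. By (6.1), there is $\mu$ with $A(\mu)x^*+b(\mu)+c=0$. If $A(\mu)$ had rank less than $n-r$, then $c$ would lie in $\Sigma_I(e)$. Hence $A(\mu)$ has a nonsingular submatrix of order $n-s$ with $s\le r$. Choose the system corresponding to it. □

The algorithm receives $\Omega$, rational $Q$ and $c$, and $0<\varepsilon<1$. It performs the following steps for $k=1,2,\dots$ until it stops.

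1. Choose the coordinates of $e$ independently at random from $\{1,\dots,10mnd\}$.
2. Choose $\tilde c$ at random from a grid within distance $\varepsilon/(4R_0)$ of $c$. The grid has the size prescribed by Lemma 2.5 for $\bigcup_I\Sigma_I(e)$, and is independent of $e$.
3. Apply Theorem 2.4 to every system (7.1), with $\tilde c$ in place of $c$. If none is solvable, go to the next $k$.
4. Let $\tilde x$ be the stationary point found. Move it slightly toward $x^o$, round it to a rational point of $\Omega$, output this point and stop.

**Theorem 7.2.** The output is always an $\varepsilon$-stationary point. Let $L'$ be the sum of $L$, the bit length of $(Q,c)$ and $\log(1/\varepsilon)$. With probability at least $1/2$ the algorithm stops within time $L'^{\,O(\kappa^d)}$.

Proof: The point $\tilde x$ is $(\varepsilon/2)$-stationary for $Qx+c$. The set $\Omega$ contains a ball of radius $2^{-\mathrm{poly}(L)}$ about $x^o$. So polynomially many bits suffice in Step 4 to stay in $\Omega$ and lose at most another $\varepsilon/2$.

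The polynomials of (7.1) can be computed by interpolation. By Theorem 2.4, round $k$ takes time $L'^{\,O(k^d)}$.

Consider the round $k=\kappa+1$. For each $\tilde c$ fix a stationary point $x^*$, which exists because $\Omega$ is compact. By Theorem 6.1 and the Schwartz–Zippel lemma, the first supposition of Lemma 7.1 fails with probability at most $1/10$. For each $e$, the second fails with probability at most $1/10$ by Lemma 2.5. When both hold, Step 3 finds a solution. □

## 8. Rank, Number of Stationary Points and Complexity

Let $\operatorname{cube}(\Omega)$ be the largest $N$ for which $\Omega$ simulates the $N$-cube, or $0$ if there is none. Let $\operatorname{sta}(\Omega)$ be the largest $s$ such that every affine function in some nonempty open set has at least $s$ stationary points on $\Omega$. Both numbers depend only on the set, and not on its description.

**Lemma 8.1.** If $\Omega$ simulates the $N$-cube, then $\operatorname{sta}(\Omega)\ge2^N$.

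Proof: For $\sigma\in\{\pm1\}^N$ and $0\le t\le1$, consider the normalized pair with $M\xi=-\xi/3$ and $q=-2t\sigma/3$. None of its $\gamma$-solutions has $\sigma_i\xi_i=1/2$ for any $i$. For $t=1$, all of them have $\sigma_i\xi_i\ge1-\gamma$ for every $i$.

Let $f_t=f_{M,q}+f'$, where $f'$ is any affine function so small that the stationary points of $f_t$ are $\varepsilon$-stationary for $f_{M,q}$. They are the fixed points of $x\mapsto\Pi(x-f_t(x))$, where $\Pi$ is the nearest point map onto $\Omega$. None of them lies on the boundary of
$$O_\sigma=\{x\mid\sigma_i\pi_i(x)>1/2\text{ for all }i\},$$
and for $t=1$ all lie in $O_\sigma$. The fixed point index on $O_\sigma$ is therefore $1$ for every $t$. The function $f_0$ does not depend on $\sigma$, so it has a stationary point in each of the $2^N$ disjoint sets $O_\sigma$. □

**Theorem 8.2.** There are an absolute constant $c_0>0$ and a constant $C_0$, depending only on $d$, such that every body satisfies
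$$\lfloor c_0\kappa\rfloor\ \le\ \operatorname{cube}(\Omega)\ \le\ \log_2\operatorname{sta}(\Omega)\ \le\ C_0\,\kappa^d\log(mn).$$

Proof: The first inequality holds with $c_0=1/(4\ell+2)$, by Theorem 4.2 and Corollary 5.6. The second is Lemma 8.1.

For the third, fix $Q$ and put $k=\kappa+1$. The stationary points of $Qx+c$ are the points $\Pi(z)$ with $\Pi(z)-z-Q\Pi(z)=c$. The left side is a semialgebraic map from $R^n$ to $R^n$, so for almost every $c$ they are finite in number. By Theorem 6.1 and Fubini's theorem, for almost every $c$ there is an $e$ such that Lemma 7.1 applies to all of them.

On the solution set of (7.1), the function $x(\mu,\zeta)$ is continuous and takes finitely many values. It is thus constant on each connected component. By Theorem 2.4, all the systems together have $(mn)^{O(k^d)}$ components. This bounds the number of stationary points for every $Q$ and almost every $c$. □

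We return to the cones of Dai and Yamamoto [8]. Call a sequence of sets *constructible* if the description of its $j$th member can be computed in time polynomial in $j$.

**Theorem 8.3.** Let $\Omega$ be a polytope of dimension at least $2N$, or a pointed polyhedral cone of dimension at least $2N+1$, given by rational inequalities. From $\Omega$ and a rational normalized pair $(M,q)$ of order $N$, one can compute in polynomial time an affine function $Qx+c$ that has a stationary point on $\Omega$. Each of its stationary points yields a $\gamma$-solution of $(M,q)$ in polynomial time. For a cone, $z^tQw>0$ for all nonzero $z,w\in\Omega$.

Consequently, finding a stationary point is PPAD-hard on every constructible sequence of polytopes, or of pointed polyhedral cones, whose $j$th member has dimension at least $j$.

Proof: Linear programming turns a polytope into a body in coordinates on its affine hull. Apply Theorem 4.2 at a vertex.

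For a pointed cone $\{x\mid a_i^tx\le0\}$, the vector $h=-\sum_ia_i$ has positive inner product with each nonzero point. So $\Omega_1=\{x\in\Omega\mid h^tx=1\}$ is a polytope of dimension at least $2N$. On $\Omega_1$ the function just constructed can be written as $Q_1x$. Put
$$Q=Q_1+Khh^t,\qquad c=-h,$$
where $K>|z^tQ_1w|$ for all $z,w\in\Omega_1$. Then $Q$ has the stated positivity.

The origin is not stationary. If $t\hat x$ is stationary, with $t>0$ and $\hat x\in\Omega_1$, then the test points $tz$ with $z\in\Omega_1$ show that $\hat x$ is stationary for $Q_1x$ on $\Omega_1$. Conversely, each such $\hat x$ gives the stationary point $\hat x/(\hat x^tQ\hat x)$ on $\Omega$. The last assertion follows from Theorem 2.2. □

These matrices meet the convergence conditions of Theorem 7.11 of [8] at every nonzero starting point. The hardness thus occurs within the class for which that algorithm was designed.

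For curved bodies we need control of the precision. A *witness* of a body is a rational point that either has a normal cone of dimension $\kappa$, or violates only one inequality $p_i\le0$, with $\varphi(p_i)=\kappa$. A class of bodies has *short witnesses* if each member with $\kappa\ge2$ has a witness of bit length polynomial in $L$. This holds for all polytopes, where a vertex is a witness. It also holds for all bodies with $m=1$, where any rational point outside $\Omega$ is one.

**Condition 8.4.** For some $\alpha>0$ and all large $N$, no Boolean circuit of size $2^{N^\alpha}$ finds $\gamma$-solutions of all normalized pairs of order $N$ with entries of $N$ bits.

This is an unproved hardness assumption. In the next theorem $\varepsilon>0$ is part of the input, and time is measured in terms of $L'$.

**Theorem 8.5.** Let $\mathcal C$ be any class of rational bodies.

(a) If $\kappa$ is bounded on $\mathcal C$, then (1.1) on $\mathcal C$ is solvable in randomized polynomial time. If $\kappa\le(\log L)^{O(1)}$, it is solvable in randomized quasi-polynomial time.

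(b) Suppose that Condition 8.4 holds and that $\mathcal C$ has short witnesses. Then (1.1) on $\mathcal C$ is solvable in randomized quasi-polynomial time if and only if $\kappa\le(\log L)^{O(1)}$ on $\mathcal C$.

(c) If $\mathcal C$ is a constructible sequence of bodies with $m=1$ whose $j$th member has rank at least $j$, then (1.1) on $\mathcal C$ is PPAD-hard under randomized polynomial-time reductions.

Proof: Part (a), and hence sufficiency in (b), is Theorem 7.2. Part (c) follows from Corollary 5.6 and Theorem 2.2.

For necessity in (b), let $\Omega\in\mathcal C$ and suppose $N=\lfloor c_0\kappa\rfloor$ is large. By Theorem 4.2 or Corollary 5.6, there is a simulation of the $N$-cube with bit length polynomial in $L$. Build it, together with $\Omega$, into a circuit that runs the supposed algorithm. A $\gamma$-solution can be checked, and there are $2^{\mathrm{poly}(N)}$ inputs. So polynomially many fixed strings of random bits serve for all of them. The resulting circuit has size $2^{(\log L)^{O(1)}}$. Condition 8.4 gives $N^\alpha\le(\log L)^{O(1)}$. □

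## 9. Remark

Theorem 8.2 holds for every body, but we have bounded the bit length of a simulation only in terms of a witness. With several nonlinear constraints, a corner or a piece of the boundary might be visible only at exponentially many bits of precision. We have not proved Theorem 8.5(b) for such classes, and a version of the rank that depends on the precision would probably be needed.

The bounds $\kappa$ and $\kappa^d$ in Theorem 8.2 do not match. For this reason, and because of the factor $\log(mn)$, our criterion concerns quasi-polynomial time. It does not decide whether a class of unbounded but polylogarithmic rank can admit a polynomial algorithm.

The reduction at a well-conditioned free point needs only inverse polynomial $\varepsilon$, whereas the reduction at a corner uses exponentially small $\varepsilon$. We do not know whether every family of well-rounded polytopes with polynomially many facets is already hard at inverse polynomial precision.
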